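\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks]{hyperref}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Gain}{\mathrm{Gain}}

\title{The Price of Adaptivity in Online Multiple Testing:\\
Optimal Regret and the Chow--Robbins Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Multiple Testing (OMT) is meant for streams in which the next hypothesis, and the decision to stop, may depend on earlier findings. Several procedures control the False Discovery Rate (FDR) on such streams, but the best achievable performance has been unknown. We determine it, both for power and for the \textit{Weighted Regret} of Hao, Zhou, Kong and Wei, which charges $a$ per false discovery and $b$ per miss. The answer is governed by the Chow--Robbins game, in which a player tosses a coin and stops so as to maximize the proportion of heads. For two-group models with a monotone alternative density vanishing at $1$, and a cold start of any proportion, we find the exact optimal regret per round. One procedure attains it in all these models while controlling the FDR in finite samples on every adaptive stream. If the alternative density is bounded and some discovery is worth its cost, no deterministic procedure attains it. On adversarial streams, FDR control at level $\alpha$ is compatible with sublinear regret against the best threshold in hindsight if and only if the Chow--Robbins value of a coin with bias $b/(a+b)$ is at most $\alpha$. The same results hold for the SupFDR, with the player replaced by a prophet.
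\end{abstract}

\section{Introduction}

Multiple testing procedures decide which of many hypotheses to report while limiting the expected fraction of false reports \cite{BH}. In Online Multiple Testing (OMT) \cite{FS,JM}, hypotheses arrive one at a time and each decision is final. A main reason to test online is that research is adaptive: earlier results influence what is tested next and when testing ends. The matching assumption is conditional superuniformity, under which each null $p$-value is valid given the past. SupLORD \cite{XR22} and several $e$-value procedures \cite{XR24,SCORE} control the False Discovery Rate (FDR) under assumptions of this kind.

However, it has not been known how much this guarantee must cost. Hao, Zhou, Kong and Wei \cite{Hao} propose to measure the cost by the \textit{Weighted Regret} $aV_T+bM_T$, where $V_T$ and $M_T$ count false and missed discoveries. They show that procedures with summable thresholds miss linearly many signals after a cold start when the alternative density is bounded, and they argue that randomization is needed to escape. Their randomized wrapper, DOMT, recovers order $\sqrt T$ discoveries but gives up finite-sample FDR control. Their general lower bound applies to randomized procedures too, and their appendix observes that a deterministic offset is at least as powerful as their noise. Three questions therefore remain. What is the smallest regret compatible with FDR control? Is randomization needed to reach it? For which costs $(a,b)$ is FDR control asymptotically free?

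To answer them, we reduce the problem to coin tossing. Suppose that even the most significant $p$-values are null with probability $q_0$. Then the errors among the first discoveries of any procedure dominate independent tosses of a $q_0$-coin. An adaptive stream can end when the proportion of errors happens to be high, which is the game of Chow and Robbins \cite{CR}. We prove that this is the only obstruction, provided that the procedure randomizes each test privately. A stream that can foresee the current threshold can do strictly more damage.

Our \textbf{contributions} are as follows.
\textbf{(i) Limit}: an exact formula for the optimal regret per round, and for the optimal power, under FDR or SupFDR control on adaptive streams (Theorems~\ref{thm:lower} and~\ref{thm:attain}).
\textbf{(ii) Algorithm}: a procedure whose error on every adaptive stream exceeds the value of the coin game by an explicit, arbitrarily small amount (Theorem~\ref{thm:safe}).
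\textbf{(iii) Randomization}: a necessary and sufficient condition for private randomization to lower the optimal regret per round (Theorem~\ref{thm:pred} and Corollary~\ref{cor:rand}).
\textbf{(iv) Phase transition}: the exact cost ratio beyond which FDR control and sublinear regret against the best threshold are incompatible (Theorem~\ref{thm:phase}).
All proofs are in the \hyperref[apporg]{Appendix}.

\section{Related work}

LORD and SAFFRON \cite{JM,RYWJ,SAFFRON} control the FDR at fixed times under independence. Under conditional superuniformity their guarantee is for the modified FDR (mFDR), a ratio of expectations. Building on \cite{KR}, Xu and Ramdas \cite{XR22} introduced the SupFDR and obtained FDR control at stopping times, with no claim of optimal power. Later work extends these guarantees, improves particular procedures, and develops closure principles \cite{FXR,XFR,SCORE,dH}. To our knowledge, the optimal power under them has not been identified. Known online optimality results concern sparse detection boundaries \cite{CA} or observed posterior null probabilities \cite{Ao}.

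The closest precedent for our limit is offline. Nie and Wu \cite{NW} find the optimal FDR trade-off in the two-group model and show that it mixes threshold rules. That mixing appears in our formula too. In their setting there is no stopping game, and deterministic rules are asymptotically as good as randomized ones. Chi \cite{Chi} showed that bounded likelihood ratios create a critical level for the Benjamini--Hochberg (BH) procedure. The link between weighted loss and FDR is developed in \cite{SC}. Xu and Ramdas \cite{XR23,XR24} improve specific procedures by randomization, whereas we separate randomized procedures from the whole deterministic class.

Our algorithm uses three known ideas: Storey's estimate of the null count \cite{Storey}, in the online form of SAFFRON; the Prod forecaster, with almost all prior weight on one safe action \cite{CMS,EKMW,GSV,SNL}; and the use of private coins to make one reliable prediction on an adversarial sequence, as in Drucker \cite{Drucker}.

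\section{Problem setup}
\label{sec:setup}

\textbf{Adaptive streams.} Round $t$ has a hidden state $Y_t\in\{0,1\}$, with $0$ meaning null, a $p$-value $p_t\in[0,1]$, and a coin $U_t\in(0,1)$ for the use of the procedure. A \emph{stream} is such a process, adapted to a filtration $(\G_t)$, in which $U_t$ is uniform and independent of $(\G_{t-1},Y_t,p_t)$, and
\begin{equation}\label{eq:cs}
\P(Y_t=0,\ p_t\le x\mid\G_{t-1})\le x\,\P(Y_t=0\mid\G_{t-1}),\qquad x\in[0,1].
\end{equation}
Thus the stream may react to all earlier states, $p$-values, coins and decisions. A \emph{procedure} makes its decision $\delta_t\in\{0,1\}$ as a function of $(p_s,U_s)_{s\le t}$. It is \emph{predictable} if $\delta_t$ does not depend on $U_t$. Predictable procedures include all deterministic ones, and those whose coins are public before they are used.

\textbf{Error criteria.} Let $R_t=\sum_{s\le t}\delta_s$, $V_t=\sum_{s\le t}\delta_s(1-Y_s)$, $\FDP_t=V_t/(R_t\vee1)$ and $\FDP^*_t=\max_{s\le t}\FDP_s$. Fix $\alpha\in(0,1)$. A procedure is \emph{FDR-valid} if $\sup_t\E[\FDP_t]\le\alpha$ on every stream, and \emph{SupFDR-valid} if $\E[\sup_t\FDP_t]\le\alpha$ on every stream. We treat both by setting
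\[
\Phi(y,z)=y\ \text{ for the FDR},\qquad \Phi(y,z)=z\ \text{ for the SupFDR}.
\]
Every result holds for either choice, and \emph{valid} refers to the chosen criterion.

\begin{lemma}[Adaptivity includes optional stopping]\label{lem:stop}
A procedure is valid if and only if $\E[\Phi(\FDP_\tau,\FDP^*_\tau)]\le\alpha$ for every stream and every bounded stopping time $\tau$.
\end{lemma}

\textbf{Weighted Regret.} Let $a\ge0$, $b>0$ and $w=b/(a+b)$. With $M_T=\sum_{t\le T}Y_t(1-\delta_t)$, the Weighted Regret of \cite{Hao} is
\[
\Reg_T=aV_T+bM_T=b\sum_{t\le T}Y_t-\Gain_T,\qquad \Gain_T:=(a+b)(wR_T-V_T).
\]
The case $a=0$ is the problem of maximizing the expected number of true discoveries.

\textbf{The bursty model.} Validity is always required on all streams. Performance is first measured in the following model. Fix $\rho\in[0,1)$ and $\pi\in(0,1)$, and put $T_0=\lfloor\rho T\rfloor$ and $n=T-T_0$. Rounds are independent. The first $T_0$ are null, and each later round is null with probability $\pi$. Null $p$-values are uniform. Non-null $p$-values have distribution function $G$, with a nonincreasing density $g$ such that $g(1-)=0$. The last condition makes $\pi$ identifiable. Write $F(x)=\pi x+(1-\pi)G(x)$, $f=\pi+(1-\pi)g$, and
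\[
\ell(x)=\frac{\pi}{f(x)},\qquad Q(x)=\frac{\pi x}{F(x)},\qquad u(x)=(a+b)F(x)\,(w-Q(x)).
\]
These are the local false discovery rate at $x$, the long-run FDP of the threshold $x$, and its gain per round. Both $\ell$ and $Q$ are nondecreasing, and they start from
\[
q_0:=\ell(0+)=Q(0+)\in[0,\pi].
\]
We have $q_0>0$ exactly when $G$ is Lipschitz, which is the regime studied in \cite{Hao}.

\section{The inevitability of the coin-tossing penalty}
\label{sec:lower}

This section defines the game and proves two lower bounds, one for all procedures and a larger one for predictable procedures.

\subsection{The Chow--Robbins value}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ Bernoulli$(q)$. Put $A_j=(\xi_1+\dots+\xi_j)/j$, $A_j^*=\max_{i\le j}A_i$ and $A^*_\infty=\sup_iA_i$. For a random variable $\Gamma\in[q,1]$ independent of the tosses, define
\begin{equation}\label{eq:J}
J(q,\Gamma)=\sup_\tau\ \E\big[\Phi(A_\tau,A^*_\tau)\one\{\tau<\infty\}+\Phi(\Gamma,\Gamma\vee A_\infty^*)\one\{\tau=\infty\}\big],
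\end{equation}
where $\tau\in\{1,2,\dots,\infty\}$ ranges over stopping times of the tosses. This number depends on $\Gamma$ only through its law. For the FDR, $J(q,q)$ is the value of the Chow--Robbins game for a $q$-coin, and $J(q,\Gamma)$ adds the option of never stopping and receiving $\E[\Gamma]$. For the SupFDR, $J(q,\Gamma)=\E[\Gamma\vee A_\infty^*]$ is the value to a prophet who sees all the tosses.

\begin{lemma}[Size of the value]\label{lem:J}
We have $J(0,\Gamma)=\E[\Gamma]$. For constants $0<q\le\gamma\le1$,
\begin{equation}\label{eq:Jbounds}
\gamma+\sum_{j\ge1}q(1-q)^{j-1}\Big(\frac1j-\gamma\Big)_+\ \le\ J(q,\gamma)\ \le\ \gamma+q\log\frac1\gamma .
\end{equation}
The map $q\mapsto J(q,q)$ is continuous and strictly increasing from $0$ to $1$. The solution $w_\alpha$ of $J(w_\alpha,w_\alpha)=\alpha$ satisfies $w_\alpha\sim\alpha/\log(1/\alpha)$ as $\alpha\to0$.
\end{lemma}

\subsection{The stopping barrier: the cost of the first discoveries}

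Consider a strategy that starts testing with probability $\theta$ and eventually uses a random threshold $X\in(0,1]$. Define
\begin{equation}\label{eq:ustar}
u^*=\sup\big\{\theta\,\E[u(X)]:\ \theta\in[0,1],\ \ \theta\,J(q_0,Q(X))\le\alpha\big\},
\qquad C^*=(1-\rho)\big[b(1-\pi)-u^*\big],
\end{equation}
with the supremum over $\theta$ and the law of $X$.

\begin{theorem}[Regret lower bound]\label{thm:lower}
In every bursty model, every sequence of valid procedures satisfies
\[
\liminf_{T\to\infty}\ \E[\Reg_T]/T\ \ge\ C^*.
\]
The procedures may depend on $T$ and on the model.
\end{theorem}

\begin{remark}[Independence does not remove the barrier]\label{rem:indep}
Theorem~\ref{thm:lower} remains true if control is required only for fixed states and independent $p$-values, provided that it holds at every bounded stopping time of the observed history. The SupFDR and the stopped FDR of \cite{XR22,FXR} both make this demand. The worst stopping time may differ between configurations of states.
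\end{remark}

\subsection{The predictability barrier: the cost of an announced threshold}

A stream that knows the rejection region can keep its signals just outside that region. When $q_0>0$, a procedure cannot reliably distinguish this behaviour from bad luck.

\begin{theorem}[Predictable procedures are strictly worse]\label{thm:pred}
Consider a bursty model with $q_0>0$.
\begin{enumerate}
\item[(i)] Every valid predictable procedure satisfies $\P(R_T=0)\ge(1-\alpha)^{1/q_0}$ for every $T$.
\item[(ii)] If also $q_0<w$, there is $c>0$ such that every sequence of valid predictable procedures satisfies $\liminf_T\E[\Reg_T]/T\ge C^*+c$.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope]\label{rem:fixed}
Part (i) assumes nothing about the form of the procedure and needs no cold start. In the Lipschitz regime, therefore, every valid deterministic procedure suffers ``alpha-death'' \cite{RYWJ} with probability bounded away from zero. This persists when the set of nulls must be fixed in advance. For $\rho=0$ and predictable thresholds bounded by some $\bar\lambda<1$, FDR control on streams with fixed states already forces $\P(R_T=0)\ge(1-\alpha)^\kappa$, where
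\[
\kappa=\sup_{0<\lambda\le\bar\lambda}\frac{\log(1-F(\lambda))}{\log(1-\pi\lambda)}<\infty.
\]
\end{remark}

\section{The Staged-Refund algorithm and safety guarantees}
\label{sec:alg}

To match Theorem~\ref{thm:lower}, a procedure must make its early discoveries behave no worse than tosses of a $q$-coin on every stream, without observing a single state. We achieve this by giving each of the first $m$ discoveries its own budget.

\subsection{The Staged-Refund mechanism}

Fix $H\ge2$, an integer $m\ge3H$, a rate $q\in[0,1]$ and a law $\nu$ on $[q,1]$. Let $h(p)=H\one\{p>1-1/H\}$. In round $t$, a \emph{staged procedure} chooses from the past a nonincreasing function $\phi_t:[0,1]\to[0,1]$ and sets $\delta_t=\one\{U_t\le\phi_t(p_t)\}$. This amounts to drawing a private random threshold.

For $i\le m$, stage $i$ consists of the rounds with $R_{t-1}=i-1$. The round after the $m$-th discovery is skipped, and its coin is used to draw $\Gamma\sim\nu$. All later rounds form stage $m+1$. The refund rate $r_t$ equals $q$ in the first $m$ stages and $\Gamma$ in the last. The \emph{score} of round $t$, and the score that a threshold $x$ would have earned, are
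\[
s_t=r_t\phi_t(p_t)-h(p_t)\int_0^1\phi_t(p)\,dp,\qquad s_t(x)=r_t\one\{p_t\le x\}-x\,h(p_t).
\]
The procedure is \emph{solvent} if, on every path, the running sum of scores within a stage stays at or above $-m^{-2}$ in each of the first $m$ stages, and at or above $-\sqrt m$ in the last.

Algorithm~\ref{alg} stays solvent while competing with $N$ experts. Each expert $j$ recommends a threshold $x_t^j\in[0,1]$ that may depend on the observed past.

\begin{algorithm}[H]
\caption{The Staged-Refund Algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $H,m,q,\nu$; $N$ experts; step size $0<\eta\le1/(4H)$; seed $0<\omega_0\le m^{-2}$.
\STATE Set $\omega^j\leftarrow\eta\omega_0/N$ for $j=1,\dots,N$.
\FOR{each round $t$ that is not skipped}
\STATE \textbf{Mix:} $\phi_t(p)\leftarrow\sum_j\omega^j\one\{p\le x_t^j\}\big/\big(1+\sum_j\omega^j\big)$.
\STATE \textbf{Decide:} reject if $U_t\le\phi_t(p_t)$.
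\STATE \textbf{Refund:} $\omega^j\leftarrow\omega^j\big(1+\eta(s_t(x_t^j)-s_t)\big)$ for all $j$.
\STATE \textbf{Restart:} if this round made one of the first $m$ discoveries, reset every $\omega^j$ to $\eta\omega_0/N$. If it made the $m$-th, skip the next round and draw $\Gamma\sim\nu$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Solvency and learning]\label{lem:prod}
On every path, over the first $d$ rounds of any stage, Algorithm~\ref{alg} satisfies $\sum s_t\ge-\omega_0$ and, for every expert $j$,
\[
\sum\big(s_t(x_t^j)-s_t\big)\le\frac1\eta\log\frac{N(d+1)}{\omega_0}+4H^2\eta d.
\]
\end{lemma}

\begin{remark}[What the private coin does]
A $p$-value earns the refund $r_t\phi_t(p_t)$ whether or not it is rejected. The budget can therefore grow before any discovery is made. The stream cannot exploit this by sending signals only when the test is switched off, because it does not know $U_t$. Hao et al.\ \cite{Hao} speculate about a discounted refund for exploratory discoveries. Here the discount is the rejection probability itself.
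\end{remark}

\subsection{Finite-sample error control}

\begin{theorem}[Adaptive streams reduce to coin tossing]\label{thm:safe}
For every solvent staged procedure, every stream and every bounded stopping time $\tau$,
\[
\E[\Phi(\FDP_\tau,\FDP_\tau^*)]\ \le\ J(q,\Gamma)+10\sqrt{H/m}.
\]
\end{theorem}

\textit{Proof Sketch.} Evaluate the value function of the $m$-toss game at the hidden sequence of errors among the discoveries. Within one stage, the extra value of a false discovery over a true one is a fixed number in $[0,1]$. Solvency therefore bounds the expected increase of the value by $m^{-2}$ per stage. After $m$ discoveries the denominator of the FDP is large, and an exponential supermartingale controls all later fluctuations. Appendix~\ref{app:safe} gives the details.

\section{The optimality of the Staged-Refund algorithm}
\label{sec:opt}

We first tune the algorithm from a short pilot sample and show that Theorem~\ref{thm:lower} is sharp.

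\begin{theorem}[Exact optimal regret]\label{thm:attain}
For each $T$ there is a valid procedure, depending only on $T,\alpha,a,b$ and the criterion, such that in every bursty model
\[
\lim_{T\to\infty}\E[\Reg_T]/T=C^*.
\]
\end{theorem}

\begin{corollary}[When randomization is necessary]\label{cor:rand}
In a given bursty model, some sequence of valid predictable procedures attains the limit $C^*$ if and only if $q_0=0$ or $q_0\ge w$.
\end{corollary}

When $q_0\ge w$, no discovery is worth its cost and it is optimal never to reject. Apart from that case, private randomization is necessary exactly in the Lipschitz regime, and it saves regret of order $T$. This gives a precise form of the claim made in \cite{Hao}.

As in the offline problem \cite{NW}, the optimum in \eqref{eq:ustar} may mix very different outcomes. The next result describes what can be achieved with probability tending to one.

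\begin{corollary}[The attainable Pareto frontier]\label{cor:pareto}
Let $\rho=0$ and $x\in(0,1]$. There are valid procedures with $R_T/T\to F(x)$ in probability if and only if $J(q_0,Q(x))\le\alpha$. In that case they can be chosen so that also $V_T/T\to\pi x$ in probability.
\end{corollary}

\begin{remark}[The effective BH level]
Offline BH at level $\gamma\in(q_0,\pi)$, with $\pi$ known, behaves like the threshold $x$ with $Q(x)=\gamma$ \cite{GW}. By Corollary~\ref{cor:pareto}, a valid online procedure can match it exactly when $J(q_0,\gamma)\le\alpha$. Take $\alpha=0.05$. If $q_0=0.005$, then \eqref{eq:Jbounds} places the largest such $\gamma$ between $0.032$ and $0.036$. If $q_0\ge0.011$ there is no such $\gamma$, although BH at level $0.05$ has positive power whenever $q_0<0.05$.
\end{remark}

\paragraph{Adversarial streams: the critical cost ratio.}
We now drop the two-group model and compare with thresholds chosen in hindsight. Some restriction is unavoidable, since uniform $p$-values could be all null or all non-null. Call a stream \emph{identifiable} if \eqref{eq:cs} holds with equality and $p_t\le1/2$ whenever $Y_t=1$. It may otherwise be adaptive and adversarial.

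Fix $k\ge0$. Let $\mathcal X_k$ be the set of threshold sequences in $[0,1]^T$ that change value at most $k$ times. Let $\Reg_T(x)$ be the Weighted Regret of $x\in\mathcal X_k$ on the realized states and $p$-values. The minimax excess regret is
\[
\mathcal E_T=\inf_{\text{valid procedures}}\ \sup_{\text{identifiable streams}}\ \E\Big[\Reg_T-\min_{x\in\mathcal X_k}\Reg_T(x)\Big].
\]

\begin{theorem}[Phase transition]\label{thm:phase}
Let $a,b>0$ and $w=b/(a+b)$. With constants depending on $a,b,\alpha,k$:
\begin{enumerate}
\item[(i)] If $J(w,w)<\alpha$, then $\mathcal E_T=O(\sqrt{T\log T})$ and $\mathcal E_T=\Omega(\sqrt T)$. One procedure attains the upper bound for all $T$.
\item[(ii)] If $J(w,w)=\alpha$, then $\mathcal E_T=O(T^{3/4}\sqrt{\log T})$.
\item[(iii)] If $J(w,w)>\alpha$, then $\mathcal E_T=\Theta(T)$.
\item[(iv)] For every $w$, valid predictable procedures have excess regret $\Omega(T)$.
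\end{enumerate}
The lower bounds in (iii) and (iv) each hold on a single i.i.d.\ stream.
\end{theorem}

\begin{remark}[Location of the transition]
Sublinear excess regret is possible exactly when $w\le w_\alpha$. For $\alpha=0.05$, Lemma~\ref{lem:J} gives $0.0087<w_\alpha<0.011$ under both criteria, so the critical ratio $a/b$ lies between $89$ and $114$. In particular, FDR control at this level has a linear price throughout the regime $b\gg a$ emphasized in \cite{Hao}.
\end{remark}

\section{Conclusion}

The cost of FDR control on adaptive streams is set by the first discoveries, and the Chow--Robbins value measures it exactly. Private randomization is what prevents a stream from doing more harm than a coin. These results identify limits and do not supply a practical default: the slack $10\sqrt{H/m}$ calls for a large $m$, and Theorem~\ref{thm:attain} uses $T$ for tuning. We have not determined the size of the gap $c$ in Theorem~\ref{thm:pred}, or the exact rate at the critical point of Theorem~\ref{thm:phase}.

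\newpage
\appendix

\phantomsection
\section*{Organization of the Appendix}
\label{apporg}

\begin{itemize}
\item \textbf{Appendix \ref{app:lower}} treats the coin game and proves the lower bounds.
\item \textbf{Appendix \ref{app:alg}} proves the learning and safety guarantees.
\item \textbf{Appendix \ref{app:opt}} proves optimality and the phase transition.
\end{itemize}
Throughout, $\sigma_i$ is the time of the $i$-th discovery. We often use that $\Phi$ is nondecreasing and $1$-Lipschitz in the maximum norm. In particular, $J(q,\Gamma)$ is nondecreasing in $\Gamma$.

\section{Deferred Proofs for Sections \ref{sec:setup} and \ref{sec:lower}}
\label{app:lower}

\subsection{Proof of Lemma \ref{lem:stop}}

\begin{proof}
For the SupFDR, use $\FDP^*_\tau\le\sup_t\FDP_t$ in one direction and monotone convergence in the other. For the FDR, constant stopping times give one direction. For the other, let $\tau\le T$ and replace $(Y_t,p_t)$ by $(0,1)$ for all $t>\tau$. The result is a stream. All its discoveries after $\tau$ are false, so its FDP at time $T$ is at least the original $\FDP_\tau$.
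\end{proof}

\subsection{Approximation of the game and proof of Lemma \ref{lem:J}}

Define $J_m(q,\Gamma)$ as in \eqref{eq:J}, but with $\tau\in\{1,\dots,m,\infty\}$ and with $A_m^*$ in place of $A^*_\infty$.

\begin{lemma}\label{lem:approx}
For every $m\ge1$, we have $J_m\le J\le J_m+m^{-1/2}$. For any coupling of $\Gamma\ge q$ and $\Gamma'\ge q'$,
\begin{equation}\label{eq:cont}
|J(q,\Gamma)-J(q',\Gamma')|\le m^{-1/2}+m|q-q'|+\E|\Gamma-\Gamma'|.
\end{equation}
\end{lemma}

\begin{proof}
Clearly $J_m\le J$. Let $D=\sup_{j\ge m}|A_j-q|$. Since $(A_j)$ is a reverse martingale, Doob's $L^2$ inequality gives $\E[D]\le2\sqrt{q(1-q)/m}\le m^{-1/2}$. Because $\Gamma\ge q$, the payoff in \eqref{eq:J} on $\{\tau>m\}$ is at most $\Phi(\Gamma,\Gamma\vee A_m^*)+D$. Replacing $\tau$ by $\infty$ on that event proves the upper bound. A rule for $J_m$ uses only $m$ tosses, whose laws under $q$ and $q'$ are within total variation distance $m|q-q'|$. This gives \eqref{eq:cont}.
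\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:J}]
For $q=0$ it is optimal never to stop. For the lower bound in \eqref{eq:Jbounds}, stop at the first head if it occurs at a toss $j<1/\gamma$, and otherwise never stop. For the upper bound, every payoff is at most $\gamma\vee A^*_\infty$. The maximal inequality gives $\P(A^*_\infty>y)\le q/y$, and we integrate over $y\in[\gamma,1]$. Taking $\gamma=q<1$ yields
\[
\frac{q\log(1/q)}{1-q}=\sum_{j\ge1}\frac{q(1-q)^{j-1}}{j}\le J(q,q)\le q\Big(1+\log\frac1q\Big)<1,
\]
which gives the asymptotics of $w_\alpha$. Continuity follows from \eqref{eq:cont}, and $J(1,1)=1$.

For strict monotonicity, let $q<q'$ and $d=(q'-q)/(1-q)$. Turn each tail of a $q$-coin into a head independently with probability $d$. This produces a $q'$-coin whose averages satisfy $\E[A'_j\mid\xi]=d+(1-d)A_j$, and $q'=d+(1-d)q$. The original tosses can be simulated from the new ones by independent thinning, and auxiliary randomness does not increase the supremum in \eqref{eq:J}. Hence $J(q',q')\ge d+(1-d)J(q,q)>J(q,q)$ for the FDR. For the SupFDR the same inequality follows from Jensen's inequality.
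\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} and Remark \ref{rem:indep}}

The following lemma contains an extra term that will be needed for Theorem~\ref{thm:pred}.

\begin{lemma}\label{lem:conv}
Fix a bursty model, the weights, $\epsilon\in(0,1)$ and an integer $K\ge2$. There is a sequence $e_T\to0$ such that the following holds for every valid procedure whenever $nF(\epsilon)\ge K$. Let $X=F^{-1}((R_T-R_{T_0})/n)$ and $\theta=\P(X\ge\epsilon)$, and let $X_\epsilon$ have the law of $X$ given $X\ge\epsilon$. Then
\begin{align}
\E[\Gain_T]/n&\le\theta\,\E[u(X_\epsilon)]+bF(\epsilon)+e_T,\label{eq:convgain}\\
\theta\,J(q_0,Q(X_\epsilon))+q_0^K\,\P(1\le R_T<K)&\le\alpha+e_T.\label{eq:converr}
\end{align}
Terms multiplied by $\theta$ are read as zero if $\theta=0$.
\end{lemma}

\begin{proof}
Set $\ell(0)=q_0$, $\ell(1)=1$ and $u(0)=0$. Put $\ell_t=1$ for $t\le T_0$ and $\ell_t=\ell(p_t)$ for $t>T_0$. Realize the model by drawing each $p_t$ from its marginal law and letting $Y_t=0$ exactly when $W_t\le\ell_t$, where the $W_t$ are independent uniforms. With $\G_t$ generated by $(p_s,W_s,U_s)_{s\le t}$, this is a stream. Let $\D$ be generated by all $p$-values and coins. The decisions are $\D$-measurable, and $(W_t)$ is independent of $\D$.

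\textbf{Step 1: The cost of a given number of discoveries.} Let $\Delta$ be the sup-distance between the empirical and true distribution functions of $(\ell_t)_{T_0<t\le T}$, so that $\E[\Delta]\to0$. Put $y=\ell(X)$. Since $\ell$ is nondecreasing, $\int_0^1(y-\ell)_+f=yF(X)-\pi X$. Also $(y-\ell_t)_+=\int_0^y\one\{\ell_t\le z\}\,dz$. Therefore
\begin{equation}\label{eq:np}
\sum_{T_0<t\le T}\delta_t\ell_t\ \ge\ y\,nF(X)-\sum_{T_0<t\le T}(y-\ell_t)_+\ \ge\ n(\pi X-\Delta).
\end{equation}
We have $\E[\Gain_T\mid\D]=\sum_{t\le T}\delta_t(b-(a+b)\ell_t)$, and the rounds $t\le T_0$ contribute at most zero. So $\E[\Gain_T\mid\D]\le n(u(X)+(a+b)\Delta)$. As $u\le bF(\epsilon)$ on $[0,\epsilon]$, \eqref{eq:convgain} follows.

\textbf{Step 2: The final FDP.} Let $E=\{X\ge\epsilon\}\in\D$ and $m=\lfloor nF(\epsilon)\rfloor\ge K$. On $E$ we have $R_T\ge m$. Given $\D$, the FDP at time $T$ is an average of $R_T$ independent indicators with means $\ell_t$. Discoveries with $\ell_t=1$ can only raise its mean, so by \eqref{eq:np} that mean is at least $Q(X)-\Delta/F(\epsilon)$ on $E$. Its standard deviation is at most $m^{-1/2}$. Thus $\zeta=(Q(X)-\FDP_T)_+\one_E$ satisfies $\E[\zeta]\le\E[\Delta]/F(\epsilon)+m^{-1/2}$.

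\textbf{Step 3: Playing the game.} For $i\le R_T$ let $\xi_i=\one\{W_{\sigma_i}\le q_0\}$. If $\xi_i=1$, the $i$-th discovery is false. Hence $\FDP_{\sigma_i}\ge A_i$ and $\FDP^*_{\sigma_i}\ge A_i^*$. On $E$, given $\D$, the variables $\xi_1,\dots,\xi_m$ are i.i.d.\ Bernoulli$(q_0)$. In particular they are independent of $X$ given $E$.

Apply an optimal rule for $J_m(q_0,Q(X_\epsilon))$ to these tosses as they appear. Let $\tau=\sigma_i$ if the rule stops at a toss $i\le m\wedge R_T$, and let $\tau=T$ otherwise. This is a stopping time. On $E$, the value of $\Phi(\FDP_\tau,\FDP^*_\tau)$ is at least $\Phi(A_i,A_i^*)$ in the first case, and at least $\Phi(Q(X),Q(X)\vee A_m^*)-\zeta$ in the second. So
\[
\E[\Phi(\FDP_\tau,\FDP^*_\tau)\one_E]\ge\theta J_m(q_0,Q(X_\epsilon))-\E[\zeta].
\]
The event $\{1\le R_T<K\}$ is disjoint from $E$. On it, given $\D$, all discoveries are false with probability at least $q_0^K$, and then $\FDP_\tau=1$. Adding the two contributions and applying Lemmas~\ref{lem:stop} and~\ref{lem:approx} proves \eqref{eq:converr}.
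\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Note that $u^*\ge0$. For any $\theta\in[0,1]$ and any law of $X$ on $(0,1]$,
\begin{equation}\label{eq:scale}
\theta\,\E[u(X)]\le u^*\max\{\theta,\ \theta J(q_0,Q(X))/\alpha\},
\end{equation}
because dividing a positive $\theta$ by this maximum makes it feasible in \eqref{eq:ustar}. Lemma~\ref{lem:conv} then gives $\E[\Gain_T]/n\le u^*(1+e_T/\alpha)+bF(\epsilon)+e_T$. Let $T\to\infty$ and then $\epsilon\to0$, and use $\E[\Reg_T]=nb(1-\pi)-\E[\Gain_T]$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:indep}]
Validity was used only for the stopping time in Step 3. The same joint law arises if we draw the states first, then the $p$-values, and then independent uniforms $B_t$, and set $W_t=\ell_tB_t$ if $Y_t=0$ and $W_t=\ell_t+(1-\ell_t)B_t$ if $Y_t=1$. Given all $Y_t$ and $B_t$, the states are fixed, the $p$-values are independent, and $\tau$ is a stopping time of $(p_t,U_t)$. Apply the assumed guarantee conditionally and average.
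\end{proof}

\subsection{Proof of Theorem \ref{thm:pred} and Remark \ref{rem:fixed}}

\begin{proof}[Proof of Theorem \ref{thm:pred}]
Work in the bursty model with its natural filtration. Let $\mu_t$ and $v_t$ be the probabilities, given $\G_{t-1}$, of a true and of a false discovery in round $t$. Then $\mu_t\le1-\pi$, and $\ell\ge q_0$ gives
\begin{equation}\label{eq:hazard}
v_t\ge q_0(\mu_t+v_t).
\end{equation}
To \emph{tilt} round $t$ is to condition it on containing no true discovery. Its likelihood ratio is $L_t=(1-\delta_tY_t)/(1-\mu_t)$. Since the procedure is predictable, $L_t$ does not depend on $U_t$. Given $\G_{t-1}$, it is constant on $\{Y_t=0\}$, so null $p$-values remain uniform. Hence tilting a predictably chosen set of rounds $t\le T$ produces a stream. Write $\tilde\P$ for its law and $L=d\tilde\P/d\P$, the product of $L_t$ over the tilted rounds.

\textbf{Step 1: Part (i).} Tilt every round up to $T$. All discoveries are then false, so $\tilde\P(R_T=0)\ge1-\alpha$. Put $r=1/(1-q_0)$. By Bernoulli's inequality and \eqref{eq:hazard}, $(1-\mu_t)^r\ge1-r\mu_t\ge1-\mu_t-v_t$. Thus
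\[
\E[L_t^r(1-\delta_t)\mid\G_{t-1}]=\frac{1-\mu_t-v_t}{(1-\mu_t)^r}\le1,
\]
and so $\E[L^r\one\{R_T=0\}]\le1$. H\"older's inequality gives $1-\alpha\le\E[L\one\{R_T=0\}]\le\P(R_T=0)^{q_0}$.

\textbf{Step 2: A procedure that often starts must sometimes stall.} Fix $K\ge2$ and tilt the rounds $t\le T$ with $1\le R_{t-1}<K$. Put $\beta=q_0/2$. By \eqref{eq:hazard}, $\beta\mu_t\le v_t/2$, so in each tilted round
\[
\E[L_t^{1+\beta}2^{-\delta_t}\mid\G_{t-1}]=\frac{1-\mu_t-v_t/2}{(1-\mu_t)^{1+\beta}}\le1.
\]
Fewer than $K$ discoveries occur in tilted rounds, so $\E[L^{1+\beta}]\le2^K$. Let $d=\P(1\le R_T<K)$. Since $\beta/(1+\beta)\ge q_0/3$, H\"older's inequality gives $\tilde\P(1\le R_T<K)\le2^Kd^{q_0/3}$.

Under $\tilde\P$, on $\{R_T\ge K\}$, discoveries $2,\dots,K$ are false. Lemma~\ref{lem:stop} at $\sigma_K\wedge T$ therefore gives $\tilde\P(R_T\ge K)\le\alpha K/(K-1)$. The two laws agree up to and including the first discovery. Hence
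\begin{equation}\label{eq:stall}
\P(R_T\ge1)\le\frac{\alpha K}{K-1}+2^Kd^{q_0/3}.
\end{equation}

\textbf{Step 3: Part (ii).} Since $q_0<w$, we have $u(x)>0$ for small $x$. As $\theta=\alpha$ is always feasible, $u^*>0$. Since $q_0\le Q\le\pi$, \eqref{eq:Jbounds} gives $J(q_0,Q(X))\le\bar J:=\pi(1+\log(1/\pi))<1$ for every $X$. Choose $c_1\in(\alpha\vee\bar J,1)$. Then choose $K$ and $d_0>0$ with
\[
\frac{\alpha K}{K-1}+2^Kd_0^{q_0/3}\le\frac\alpha{c_1}.
\]
Apply Lemma~\ref{lem:conv} with this $K$, and consider the maximum in \eqref{eq:scale} for $(\theta,X_\epsilon)$.

If $d\le d_0$, then \eqref{eq:stall} gives $\theta\le\alpha/c_1$, and the maximum is at most $(\alpha\vee\bar J)/c_1<1$. If $d>d_0$, then $\theta\le1-d_0$, and by \eqref{eq:converr} the maximum is at most $1-q_0^Kd_0+e_T/\alpha$. In both cases it is at most $c_2+e_T/\alpha$, where $c_2<1$ does not depend on $\epsilon$, $T$ or the procedure. By \eqref{eq:convgain}, $\limsup_T\E[\Gain_T]/n\le c_2u^*$. Take $c=(1-\rho)(1-c_2)u^*$.
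\end{proof}

\begin{proof}[Proof of Remark \ref{rem:fixed}]
Let $\lambda_t\le\bar\lambda$ be the thresholds. Draw all states in advance from the model. Until the first discovery, let null $p$-values be uniform, and give non-null $p$-values the density
\[
\frac{1}{1-\pi}\Big(\frac{1-\pi\lambda_t}{1-F(\lambda_t)}f(p)-\pi\Big)\one\{p>\lambda_t\},
\]
which is nonnegative and integrates to one. Afterwards let all $p$-values equal $1$. Given the states, this is a stream with fixed states, and its only possible discovery is false. So a discovery occurs by time $T$ with probability at most $\alpha$.

Before that discovery, round $t$ rejects with probability $\pi\lambda_t$ given the observed past. Given no rejection, $p_t$ has the same conditional law as in the model. Let $\E'$ refer to paths generated step by step from these conditional laws. Then $\E'\prod_{t\le T}(1-\pi\lambda_t)\ge1-\alpha$. Since $\kappa\ge1$, Jensen's inequality gives, in the model,
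\[
\P(R_T=0)=\E'\prod_{t\le T}(1-F(\lambda_t))\ge\E'\prod_{t\le T}(1-\pi\lambda_t)^\kappa\ge(1-\alpha)^\kappa.
\]
Finally, $\kappa<\infty$ because $F(\bar\lambda)<1$ and $F(\lambda)\le\pi\lambda/q_0$.
\end{proof}

\section{Deferred Proofs for Section \ref{sec:alg}}
\label{app:alg}

\subsection{Proof of Lemma \ref{lem:prod}}

\begin{proof}
This is the usual Prod argument \cite{CMS,GSV}. All scores lie in $[-H,1]$. So $|s_t(x)-s_t|\le2H$, each update factor is at least $1/2$, and the weights stay positive. Let $\Omega=\sum_j\omega^j$. By the definition of $\phi_t$, we have $\sum_j\omega^js_t(x_t^j)=(1+\Omega)s_t$. One update therefore changes $\Omega$ by $\eta[(1+\Omega)s_t-\Omega s_t]=\eta s_t$. After $d$ rounds,
\[
0<\Omega=\eta\Big(\omega_0+\sum s_t\Big)\le\eta(d+1).
\]
The left inequality is the first claim. Using $\omega^j\le\Omega$ and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, the right inequality gives
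\[
\log\frac{\eta\omega_0}{N}+\eta\sum\big(s_t(x_t^j)-s_t\big)-4H^2\eta^2d\le\log(\eta(d+1)),
\]
which is the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:safe}}
\label{app:safe}

\begin{proof}
Write $c_t=\int_0^1\phi_t$. The coin is independent and $\phi_t$ is nonincreasing, so two applications of \eqref{eq:cs} give
\begin{equation}\label{eq:key}
\E[\delta_t(1-Y_t)\mid\G_{t-1}]\le c_t\,\P(Y_t=0\mid\G_{t-1})\le\E[c_th(p_t)\mid\G_{t-1}].
\end{equation}
Also $\E[\delta_t-\phi_t(p_t)\mid\G_{t-1}]=0$.

\textbf{Step 1: The value function.} For a binary word $z$, let $A(z)$ be its average and $A^*(z)$ the largest average of a nonempty prefix. Both are $0$ for the empty word. Define, by backward induction on the length $|z|$,
\[
\Psi(z)=\begin{cases}
\E\big[\Phi(A(z)\vee\Gamma,\ A^*(z)\vee\Gamma)\big],&|z|=m,\\[2pt]
\max\big\{\Phi(A(z),A^*(z)),\ q\Psi(z1)+(1-q)\Psi(z0)\big\},&|z|<m.
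\end{cases}
\]
By induction, $\Psi$ takes values in $[0,1]$ and is nondecreasing in each letter. So $D(z):=\Psi(z1)-\Psi(z0)\in[0,1]$.

The number $\Psi(\emptyset)$ is the expected payoff of a rule that tosses a $q$-coin and either stops at a toss $1\le j<m$ or receives $\Psi(\xi_1\cdots\xi_m)$. Since $\Gamma\ge q$, we have $A_m\vee\Gamma\le\Gamma+(A_m-q)_+$. Treating the second outcome as $\tau=\infty$ in \eqref{eq:J} gives
\begin{equation}\label{eq:root}
\Psi(\emptyset)\le J(q,\Gamma)+\E[(A_m-q)_+]\le J(q,\Gamma)+\frac1{2\sqrt m}.
\end{equation}

\textbf{Step 2: The first $m$ stages.} Let $z_t$ be the word of length $R_t\wedge m$ whose $i$-th letter is $1$ if the $i$-th discovery is false. Suppose $R_{t-1}<m$ and write $z=z_{t-1}$. For $y\in\{0,1\}$,
\[
\Psi(zy)=q\Psi(z1)+(1-q)\Psi(z0)+D(z)(y-q)\le\Psi(z)+D(z)(y-q).
\]
Hence $\Psi(z_t)-\Psi(z_{t-1})\le D(z_{t-1})\,\delta_t(1-Y_t-q)$. By \eqref{eq:key}, the conditional mean of the right side is at most that of $-D(z_{t-1})s_t$. Summing up to $\tau$,
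\begin{equation}\label{eq:early}
\E[\Psi(z_\tau)]\le\Psi(\emptyset)-\E\Big[\sum_{t\le\tau:\ R_{t-1}<m}D(z_{t-1})s_t\Big]\le\Psi(\emptyset)+\frac1m.
\end{equation}
The last step uses solvency and the fact that $D(z_{t-1})\in[0,1]$ is constant within each of the $m$ stages.

\textbf{Step 3: The last stage.} Put $\varepsilon=\sqrt{3H/m}\le1$ and $\beta=\varepsilon/(6H)$. For rounds in stage $m+1$ let
\[
Z_t=\delta_t(1-Y_t)-c_th(p_t)+(\Gamma+\varepsilon)(\phi_t(p_t)-\delta_t),
\]
and let $Z_t=0$ otherwise. Then $\E[Z_t\mid\G_{t-1}]\le0$ and $|Z_t|\le H+2\le2H$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$, the process $\exp(\beta\sum_{s\le t}(Z_s-\beta Z_s^2))$ is a supermartingale. By Ville's inequality, $\Xi:=\sup_{t\ge0}\sum_{s\le t}(Z_s-\beta Z_s^2)\ge0$ satisfies $\P(\Xi>y)\le e^{-\beta y}$. So $\E[\Xi]\le1/\beta=2\varepsilon m$.

Let $V'$, $R'$ and $\Lambda$ be the sums of $\delta_s(1-Y_s)$, $\delta_s$ and $\phi_s(p_s)$ over the last stage up to time $t$. Solvency says that the corresponding sum of $c_sh(p_s)$ is at most $\Gamma\Lambda+\sqrt m$. Therefore
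\[
\sum_{s\le t}Z_s\ge V'-(\Gamma+\varepsilon)R'+\varepsilon\Lambda-\sqrt m,
\qquad \sum_{s\le t}|Z_s|\le2R'+3\Lambda+\sqrt m.
\]
Since $\beta Z_s^2\le\varepsilon|Z_s|/3$, the terms in $\Lambda$ cancel, and $V'\le(\Gamma+2\varepsilon)R'+2\sqrt m+\Xi$. Thus, for all $t\ge\sigma_m$,
\begin{equation}\label{eq:late}
\FDP_t=\frac{mA(z_{\sigma_m})+V'}{m+R'}\le\big(A(z_{\sigma_m})\vee\Gamma\big)+\zeta,
\qquad\zeta:=2\varepsilon+\frac{2\sqrt m+\Xi}{m},
\end{equation}
where $\E[\zeta]\le4\varepsilon+2/\sqrt m$.

\textbf{Step 4: Combining the stages.} On $\{\tau<\sigma_m\}$ we have $\Phi(\FDP_\tau,\FDP^*_\tau)\le\Psi(z_\tau)$ by definition. On $\{\tau\ge\sigma_m\}$, \eqref{eq:late} gives
\[
\Phi(\FDP_\tau,\FDP^*_\tau)\le\Phi\big(A(z_{\sigma_m})\vee\Gamma,\ A^*(z_{\sigma_m})\vee\Gamma\big)+\zeta.
\]
This event lies in $\G_{\sigma_m}$, and $\Gamma$ has law $\nu$ given $\G_{\sigma_m}$. So the first term on the right has conditional mean $\Psi(z_{\sigma_m})=\Psi(z_\tau)$. With \eqref{eq:root} and \eqref{eq:early}, and since $H\ge2$,
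\[
\E[\Phi(\FDP_\tau,\FDP^*_\tau)]\le J(q,\Gamma)+4\sqrt{\frac{3H}{m}}+\frac{5}{2\sqrt m}+\frac1m\le J(q,\Gamma)+10\sqrt{\frac Hm}.\qedhere
\]
\end{proof}

We will use the following consequence. Suppose a procedure rejects nothing up to a stopping time of its observations, at which it chooses $(q,\nu,\theta)$. It skips one more round and uses that coin to start a solvent staged procedure with probability $\theta$. Otherwise it never rejects. Conditionally on the past, the remaining rounds form a stream. So the procedure is valid whenever its choice satisfies
\begin{equation}\label{eq:budget}
\theta\big(J(q,\Gamma)+10\sqrt{H/m}\big)\le\alpha.
\end{equation}

\section{Deferred Proofs for Section \ref{sec:opt}}
\label{app:opt}

\subsection{Proof of Theorem \ref{thm:attain}}

\begin{proof}
Let $H=\lceil\log T\rceil$, $m=H^3$, $\eta=T^{-1/2}$, $\omega_0=m^{-2}$ and $\mathcal S=\{1/H,2/H,\dots,1\}$. For the finitely many $T$ at which $H<2$ or $\eta>1/(4H)$, never reject.

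\textbf{Step 1: The procedure.} Split time into blocks of length $\lceil\sqrt T\rceil$. Reject nothing until a block has an empirical distribution function at sup-distance more than $T^{-1/5}$ from the uniform one. Use the next block as a pilot, again without rejecting, and let $\hat F$ be its empirical distribution function. For $x\in\mathcal S$ put
\[
\hat\pi=H\big(1-\hat F(1-1/H)\big),\qquad
\hat Q(x)=1\wedge\Big(\frac{\hat\pi x}{\hat F(x)}+\frac1H\Big),\qquad
\hat u(x)=b\hat F(x)-(a+b)\hat\pi x,
\]
with $\hat Q(x)=1$ if $\hat F(x)=0$. Let $x_0$ minimize $\hat Q$ on $\mathcal S$, and set $q=\hat Q(x_0)$. Choose $\theta\in[0,1]$ and a law for $X$ on $\mathcal S$ that maximize $\theta\,\E[\hat u(X)]$, to within $1/H$, subject to \eqref{eq:budget} with $\Gamma=\hat Q(X)$. The choice depends on finitely many counts, so it is measurable.

With probability $\theta$, run Algorithm~\ref{alg} with one expert. The expert recommends $x_0$ in the first $m$ stages. In the round skipped after the $m$-th discovery, draw $X$ and set $\Gamma=\hat Q(X)$. From then on the expert recommends $X$. By \eqref{eq:budget} the procedure is valid, whatever the quality of the estimates.

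\textbf{Step 2: The pilot.} Fix a bursty model. Call the pilot \emph{good} if it lies within $(T_0,T_0+3\lceil\sqrt T\rceil]$ and $\|\hat F-F\|_\infty\le T^{-1/5}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, a block lying in one phase deviates from its distribution function by more than $T^{-1/5}$ with probability at most $2e^{-2T^{1/10}}$. Since $F$ is not uniform, a union bound shows that there is a good pilot with probability $1-o(1)$. The complementary event contributes $o(T)$ to the gain. Condition from now on on the history up to the end of a good pilot. All estimates below are uniform over such histories.

Let $\pi_H=H(1-F(1-1/H))$, the mean of $h$ under $F$. Then $\pi_H\to f(1-)=\pi$. On $\mathcal S$ we have $F(x)\ge x\ge1/H$, so
\[
\max_{x\in\mathcal S}\Big|\frac{\hat\pi x}{\hat F(x)}-\frac{\pi_Hx}{F(x)}\Big|=O(HT^{-1/5}).
\]
It follows that $\hat Q-Q\to0$ and $\hat u-u\to0$ uniformly on $\mathcal S$, and that $q\to q_0$. For large $T$ the truncation at $1$ is inactive, because $Q\le\pi<1$, and
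\begin{equation}\label{eq:drift}
\hat Q(x)F(x)-\pi_Hx\ge\frac{F(x)}{2H}\ge\frac1{2H^2},\qquad x\in\mathcal S.
\end{equation}

\textbf{Step 3: The chosen pair is nearly optimal.} Take any $(\theta',X')$ feasible in \eqref{eq:ustar}, and round $X'$ up to $X''\in\mathcal S$. The functions $Q$ and $u$ are uniformly continuous on $(0,1]$. So $\E[\hat u(X'')]\to\E[u(X')]$ and, by \eqref{eq:cont}, $J(q,\hat Q(X''))\to J(q_0,Q(X'))$. Multiplying $\theta'$ by a suitable factor $1-o(1)$ makes it satisfy \eqref{eq:budget} with $X''$. Hence the chosen pair has $\theta\,\E[u(X)]\ge u^*-o(1)$.

\textbf{Step 4: Almost every round uses the threshold $X$.} Suppose the algorithm starts. With one expert, $\phi_t(p)=\vartheta_t\one\{p\le x_t\}$ for a predictable $\vartheta_t\in(0,1)$, and $s_t=\vartheta_ts_t(x_t)$. Call the round \emph{active} if $U_t\le\vartheta_t$. In every stage $r_t=\hat Q(x_t)$, so \eqref{eq:drift} gives $\E[s_t(x_t)\mid\G_{t-1}]\ge1/(2H^2)$. Summing Lemma~\ref{lem:prod} over the stages up to time $T$ and taking expectations,
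\[
\frac1{2H^2}\,\E\sum_t(1-\vartheta_t)\le(m+1)\sqrt T\log\big((T+1)m^2\big)+4H^2\sqrt T.
\]
So the expected number of inactive rounds is $o(T)$. An active round in the first $m$ stages yields a discovery with probability $F(x_0)\ge1/H$, so the expected number of such rounds is at most $mH$.

Thus, in expectation, all but $o(T)$ of the $n$ rounds after $T_0$ are active rounds of the last stage. Each of these has conditional expected gain $u(X)$. Hence $\E[\Gain_T]\ge nu^*-o(T)$, and Theorem~\ref{thm:lower} supplies the matching bound.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:rand} and \ref{cor:pareto}}

\begin{proof}[Proof of Corollary \ref{cor:rand}]
The case $0<q_0<w$ is Theorem~\ref{thm:pred}(ii). If $q_0\ge w$, then $u\le0$, so $u^*=0$ and never rejecting attains $C^*$.

Let $q_0=0$, and let $(\theta',X')$ be feasible, so that $\theta'\E[Q(X')]\le\alpha$. Fix a large integer $H$, an integer $m\ge4H^2$ and a small $x>0$. Round $X'$ up to $X\in\{1/H,\dots,1\}$. Put $q=0$ and $\Gamma=\pi_HX/F(X)+1/H$, which is at most $1$ for large $H$. After round $T_0$, start the following staged procedure with probability $\theta=\theta'\wedge\alpha/(\E[\Gamma]+10\sqrt{H/m})$.

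In each of the first $m$ stages, test at level $x$ for at most $\lfloor1/(m^2Hx)\rfloor$ rounds, and quit forever if no discovery occurs. In the last stage, test at level $X$, and quit forever once the running score falls below $H-\sqrt m$. This procedure is predictable and solvent, so it is valid by \eqref{eq:budget}.

Since $q_0=0$, we have $F(x)/x\to\infty$ as $x\to0$. So the first $m$ stages all succeed with probability tending to one as $x\to0$, within a number of rounds bounded independently of $T$. Given $X$, the scores in the last stage are i.i.d.\ with mean $F(X)/H>0$ until the procedure quits. The corresponding random walk has a finite infimum, so the probability of quitting there tends to zero as $m\to\infty$. Letting $T\to\infty$, $x\to0$, $m\to\infty$ and $H\to\infty$, in this order, gives $\E[\Gain_T]/n\to\theta'\E[u(X')]$. A diagonal choice of the parameters and of $(\theta',X')$ attains $u^*$.
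\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pareto}]
If $R_T/T\to F(x)$ in probability, apply Lemma~\ref{lem:conv} with $\epsilon<x$. Then $\theta\to1$ and $X_\epsilon\to x$ in probability, so \eqref{eq:converr} and \eqref{eq:cont} give $J(q_0,Q(x))\le\alpha$.

Conversely, suppose this inequality holds. Use the procedure of Theorem~\ref{thm:attain} with $X$ equal to $x$ rounded up to $\mathcal S$, and with the largest $\theta\le1$ allowed by \eqref{eq:budget}. By \eqref{eq:cont}, $\theta\to1$ on good pilots. By Step 4 of that proof, the decisions differ from $\one\{p_t\le x\}$ in $o(T)$ rounds in expectation. The law of large numbers finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:phase}}

\begin{proof}
\textbf{Step 1: A regret bound for any $m$.} Run Algorithm~\ref{alg} with $H=2$, $q=\Gamma=w$, $m\ge6$ and $\omega_0=m^{-2}$. The experts are the sequences in $\mathcal X_k$ with values in $\{0,1/T,\dots,1\}$, so $N\le(T+1)^{2k+1}$. Let $\mathcal L=\log(N(T+1)/\omega_0)$ and $\eta=\frac18\wedge\sqrt{m\mathcal L/T}$. By Lemma~\ref{lem:prod}, for every expert $y$,
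\[
\sum_{t\le T}\big(s_t(y_t)-s_t\big)\le\frac{(m+1)\mathcal L}{\eta}+16\eta T+1.
\]
The last term accounts for the skipped round, in which we set $r_t=w$ and $s_t=0$. The left side is also at most $3T$, so it is $O(\sqrt{m\mathcal LT})$ for either value of $\eta$.

On an identifiable stream, both inequalities in \eqref{eq:key} are equalities. Thus $\E[wR_T-V_T]=\E\sum_ts_t$. For the same reason, for each expert $y$,
\[
B(y)=\sum_{t\le T}\big(y_th(p_t)-\one\{Y_t=0,\ p_t\le y_t\}\big)
\]
is a sum of martingale differences in $[-1,2]$. The Azuma--Hoeffding bound gives $\E[\max_yB(y)]=O(\sqrt{T\log N})$.

For $x\in\mathcal X_k$, let $x^-$ and $x^+$ be the experts obtained by rounding down and up. Write $R_T(x)$ and $V_T(x)$ for the counts produced by $x$. Since $(x_t^+-x_t^-)h(p_t)\le2/T$,
\[
wR_T(x)-V_T(x)\le wR_T(x^+)-V_T(x^-)\le\sum_{t\le T}s_t(x_t^+)+2+B(x^-).
\]
Taking the maximum over $x$ and then expectations shows that the excess regret is $O(\sqrt{m\mathcal LT})$.

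\textbf{Step 2: The upper bounds.} If $J(w,w)<\alpha$, fix $m$ with $10\sqrt{2/m}\le\alpha-J(w,w)$. The procedure is valid by Theorem~\ref{thm:safe}, and its excess regret is $O(\sqrt{T\log T})$.

To remove the dependence on $T$, also restart the weights at each time $2^j$, $j\ge0$. Until time $2^{j+1}$, use the seed $m^{-2}2^{-j-1}$ and the experts and step size for horizon $2^j$. The seeds used within any one stage sum to at most $m^{-2}$, so the procedure remains solvent. Step 1 applies to every initial segment of each epoch, and the bounds sum to $O(\sqrt{T\log T})$.

If $J(w,w)=\alpha$, take $m=6\vee\lceil\sqrt T\rceil$ and start with probability $\theta=\alpha/(\alpha+10\sqrt{2/m})$. This is valid by \eqref{eq:budget}. The excess regret is $O((1-\theta)T+\sqrt{m\mathcal LT})=O(T^{3/4}\sqrt{\log T})$.

\textbf{Step 3: The linear lower bounds.} For $q\in(0,1)$, let $\mathsf M_q$ be the model with $\rho=0$, $G$ uniform on $[0,1/2]$ and $\pi=2q/(1+q)$. It is an identifiable i.i.d.\ stream with $\ell=q$ on $[0,1/2]$ and $\ell=1$ elsewhere. If $q<w$, then $u$ is maximized at $1/2$, with $u(1/2)>0$, and the constant threshold $1/2$ has expected gain $Tu(1/2)$.

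If $J(w,w)>\alpha$, choose $q<w$ with $J(q,q)>\alpha$. Since $Q\ge q$, every feasible $\theta$ in \eqref{eq:ustar} is at most $\alpha/J(q,q)<1$. So $u^*<u(1/2)$, and Theorem~\ref{thm:lower} gives excess regret $\Omega(T)$. The bound $O(T)$ is trivial. This proves (iii). For (iv), take $q=w/2$ and combine $u^*\le u(1/2)$ with Theorem~\ref{thm:pred}(ii).

\textbf{Step 4: The $\sqrt T$ lower bound.} Consider $\mathsf M_q$ with $q=w\pm c/\sqrt T$, and write $\E_\pm$ for the two expectations. The two laws of $(p_1,\dots,p_T)$ have Kullback--Leibler divergence $O(c^2)$. For a small constant $c$ and large $T$, their total variation distance is therefore at most $1/4$. Let $S$ be the number of rejected $p$-values in $[0,1/2]$, so that $\E_+[S]\ge\E_-[S]-T/4$.

Under the plus sign, comparison with the threshold $0$ gives excess regret at least $(a+b)cT^{-1/2}\E_+[S]$. Under the minus sign, comparison with the threshold $1/2$ gives at least $(a+b)cT^{-1/2}(T/2-\E_-[S])$, because $F(1/2)\ge1/2$. The two bounds sum to at least $(a+b)c\sqrt T/4$. This completes the proof of (i).
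\end{proof}

\end{document}
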